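# Exact Binomial Sampling in Constant Time with High Probability after Logarithmic Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract** Farach-Colton and Tsai showed that, after $O(N^{\varepsilon})$ preprocessing, a WordRAM can draw an exact sample from any binomial distribution $B(n,p)$ with $n\le N$ in $O(\log N)$ time with high probability. We improve both bounds: the preprocessing takes $O(\log N)$ time and each sample takes $O(1)$ time, with high probability and in expectation. The parameters $n$ and $p$ may change from one sample to the next. We assume that a word of consecutive bits of $p$ can be read in $O(1)$ time. If $p$ can only be read bit by bit, as in the earlier work, our algorithm takes $O(\log n)$ time with high probability and needs no preprocessing, and we show that this time is optimal.

**Keywords** Binomial distribution · Exact sampling · WordRAM · Bernoulli factory

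## 1 Introduction

An algorithm samples the binomial distribution $B(n,p)$ *exactly* if its output $b$ satisfies

$$\Pr[b=k]=\binom nk p^k(1-p)^{n-k}\qquad (0\le k\le n)$$

with no error. Applications often need many such samples, each with its own parameters. For example, a multinomial variate is generated by a chain of binomial samples in which each $n$ depends on the preceding outputs [10]. Any preprocessing should therefore serve all parameters at once.

### 1.1 Previous Work

With unit-cost real arithmetic and transcendental functions, rejection methods sample $B(n,p)$ in expected constant time [4,11]. In that model, Greaves [9] recently obtained a sampler with a fixed number of operations; see also Devroye [5]. These bounds do not account for the cost of precision. Bodini and Durand [1, Proposition B.1] account for it and obtain polylogarithmic expected time with bit arithmetic.

On the WordRAM, exact sampling in expected constant time is known for geometric distributions [2] and for $B(n,1/2)$ [3]. The latter algorithm takes polylogarithmic time with high probability (w.h.p.).

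The best high-probability bounds that we know of are those of Farach-Colton and Tsai [6]. They sample $B(n,1/2)$ for any $n\le N$ in $O(1)$ time w.h.p. after $O(N^{\varepsilon})$ preprocessing. If $n$ is fixed in advance, polylogarithmic preprocessing suffices. For general $p$ they make $O(\log N)$ calls to their sampler for $p=1/2$.

### 1.2 Our Results

A *query* is a pair $(n,p)$ with $n\le N$ and $p\in[0,1]$, where $N\ge2$. Queries may depend on earlier answers, but not on the sampler's memory or running times. Exactness means that each answer has distribution $B(n,p)$ conditioned on the query and on all earlier queries and answers. Probability bounds on the time apply to each query separately.

**Theorem 1** *Fix a constant $c\ge1$, and assume that $\Omega(\log N)$ bits can be operated on, drawn at random, or read consecutively from $p$ in $O(1)$ time. After $O(\log N)$-time preprocessing that depends only on $N$, every query $(n,p)$ can be answered by an exact sample from $B(n,p)$ in $O(1)$ time. Both time bounds hold with probability $1-N^{-c}$ and in expectation.*

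Theorem 1 removes the factor $\log N$ from the sampling time of [6]. It also reduces the preprocessing exponentially, which is an improvement even for $p=1/2$. For fractions $p$, the failure probability can be made smaller than any inverse polynomial.

**Theorem 2** *Fix constants $c,k\ge1$. In the model of Theorem 1, suppose that each $p$ is given as a fraction with denominator at most $N^c$. After $\log^{O(1)}N$ preprocessing, every query can be answered exactly in $O(1)$ time. Both bounds hold with probability $1-\exp(-\log^kN)$.*

Theorem 1 reads $p$ by words, whereas [6] reads it by bits. The next theorem shows that constant time is impossible with bit access. It also shows that, for real $p$ and words of $\Theta(\log N)$ bits, an inverse polynomial failure probability is unavoidable.

**Theorem 3** *Consider a sampler that is exact for all $p$ and learns $p$ only by probing its binary expansion. Allow it any preprocessing that is independent of $p$.*

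1. *If a probe returns one bit, then for some $p$ the expected number of probes is at least $\frac14\log n-O(1)$.*
2. *If a probe returns $w$ consecutive bits and $1\le t<n$, then for some $p$ more than $t$ probes are made with probability at least $2^{-O(t^2w)}$.*

Our algorithm matches the first bound.

**Corollary 4** *On a WordRAM with $\Omega(\log n)$-bit words that reads one bit of $p$ in $O(1)$ time, $B(n,p)$ can be sampled exactly, without preprocessing, in $O(\log n)$ time w.h.p. and in expectation.*

The obstacle to Theorem 1 is that a rejection sampler occasionally runs for $\Theta(\log N)$ rounds. For fixed parameters, [6] hides such runs behind a buffer of finished samples. We cannot store finished samples, because the parameters are unknown. We store *tickets* instead. A ticket records a whole run of a rejection sampler, with every decision that depends on $(n,p)$ left as a constant-depth Boolean formula in integer comparisons. The time to generate a ticket has an exponential tail, so w.h.p. a ticket has $O(\log N)$ nodes. Once the query arrives, all these nodes are evaluated together by $O(1)$ word operations.

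Several ingredients are known. The buffer and the use of a rare, slow, full-precision branch come from [6]. Sampling many distributions from the same randomness is familiar from correlated rounding [13] and perfect simulation [15]. The elementary coin constructions of Sect. 2.2 are versions of those of Flajolet, Pelletier and Soria [7]. A geometric proposal followed by a sequence of exact coin tests is used by Karney [12] for the normal distribution. We also use fusion trees [8,14]. Our contribution is a construction of small, constant-depth tickets that serve all binomial distributions at once, together with their use for constant-time queries. We have not optimized constants and make no claim of practical speed.

### 1.3 Organization

Section 2 reduces real $p$ to rational $p$ and develops the building blocks. Section 3 constructs tickets. Section 4 buffers them and proves Theorems 1 and 2 and Corollary 4. Section 5 proves Theorem 3.

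## 2 Preliminaries

Logarithms written $\log$ are binary. Put $L=\lceil\log N\rceil$ and $h=\lceil(c+4)L\rceil$. The WordRAM performs addition, subtraction, multiplication, division, shifts and bitwise operations on words of $\Omega(L)$ bits in constant time, and it draws a random word in constant time. It can therefore operate in constant time on *short* integers, meaning those of $O(L)$ bits. Exact samplers have unbounded running time, so we adopt the convention that counters and pointers always fit in $O(1)$ words. Implicit constants may depend on $c$.

We first dispose of the low-order bits of $p$.

**Lemma 5** *A query $(n,p)$ reduces to one query $(n',p')$ in which $n'\le n$ and $p'$ is a fraction with denominator $2^h-1$. The reduction reads the first $h$ bits of $p$. Its remaining work takes $O(1)$ time with probability $1-N^{-c-3}$ and in expectation.*

*Proof* Write $2^hp=x+p''$, where the integer $x<2^h$ consists of the first $h$ bits and $p''\in[0,1]$. A binomial variate counts how many of $n$ independent uniform reals in $[0,1]$ lie below $p$. The number $Y$ of reals whose first $h$ bits equal $x$ has distribution $B(n,2^{-h})$. Given $Y$, the count is the sum of independent samples from $B(n-Y,x/(2^h-1))$ and $B(Y,p'')$.

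Sample $Y$ by inversion from a uniform integer $U\in[0,2^{hn})$, listing the outcome $0$ last. Since $\Pr[Y\ge1]\le n2^{-h}$, we have $Y=0$ whenever the top $h$ bits of $U$ form an integer that is at least $n$. We draw these bits first.

With the remaining probability $n2^{-h}\le N^{-c-3}$, we draw the rest of $U$ and compute the integers $\binom nk(2^h-1)^{n-k}$ one from another in $O(n^2)$ total time. This determines $Y$. We then sample $B(Y,p'')$ by $Y$ bitwise comparisons of uniform reals with $p''$, each taking expected constant time. This branch contributes $O(1)$ to the expected time. □

### 2.1 Exponential Tails

Call a nonnegative random variable $X$ *light* if $\Pr[X>x]\le Ce^{-x/C}$ for all $x\ge 0$. Here $C$ is a constant that depends neither on $N$ nor on the arguments of the procedure under discussion.

**Lemma 6** *Suppose that each of $X_1,X_2,\dots$ is light conditioned on its predecessors, with a common constant. Then there is a constant integer $\Delta$ such that*

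$$\Pr[X_1+\dots+X_k>\Delta k]\le e^{-k}\quad\text{for all }k.\tag{1}$$

*If $K$ is a light integer, possibly dependent on the $X_i$, then $X_1+\dots+X_K$ is light.*

*Proof* For a small constant $\lambda>0$, the conditional expectation of each $e^{\lambda X_i}$ is at most $e$. Markov's inequality gives (1) for $\Delta\ge2/\lambda$. The sum of $K$ terms exceeds $\Delta k$ with probability at most $\Pr[K>k]+e^{-k}$. □

Thus a light number of calls to light-time procedures takes light time. We use this throughout without further mention. In particular, rejection produces a uniform integer from a range with short endpoints in light time. Hence a Bernoulli trial whose probability is a known ratio of short integers also takes light time.

Each use of the letter $G$ denotes a fresh variate with $\Pr[G=g]=2^{-g}$ for $g\ge1$. We need two other kinds of variates.

**Poisson variates.** Fix $\kappa=1/32$. As in [7], draw $K\ge0$ with $\Pr[K=k]=(1-\kappa)\kappa^k$. Accept it with probability $1/K!$, using trials of probabilities $1,\frac12,\dots,\frac1K$. A round accepts with probability $(1-\kappa)e^{\kappa}$, and an accepted value is Poisson with mean $\kappa$. In light time we thus obtain trials of probability $(1-\kappa)e^{\kappa}$ and $e^{-\kappa}$. Adding 32 accepted values gives a Poisson variate of mean 1.

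**Pareto variates.** Let $H\ge2$ be a short power of two. For an integer $0\le u\le H$, we can generate in light time a short integer $Z_u$ with

$$\Pr[Z_u\ge z]=\min(1,u/z)\qquad(z=1,\dots,H).\tag{2}$$

Set $Z_0=0$. For $u\ge1$, let $y=u2^{G-1}$, and return $H$ if $y\ge H$. Otherwise keep $y$ fixed, and repeatedly draw a uniform integer $z\in[y,2y)$, returning it with probability $y(y+1)/(z(z+1))\ge1/4$. The sum of $1/(z(z+1))$ over this range is $1/(2y)$. So each $z\in[u,H)$ is returned with probability $2^{-G}\cdot2y/(z(z+1))=u/(z(z+1))$, which gives (2).

### 2.2 Coins for Unknown Parameters

A query will be encoded by a vector $\theta$ of $O(1)$ integers in $[0,H)$. A *formula* is a tree of NOT gates and of AND and OR gates with unbounded fan-in. Its leaves are Boolean constants or comparisons $[\theta_j\ge z]$ with explicit integers $z$. We may clamp each $z$ to $[0,H]$.

A *coin of bias* $F(\theta)$ is a randomized procedure with the following properties:

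- It is not given $\theta$.
- It runs in light time and outputs a formula of depth $O(1)$.
- For each fixed $\theta$ under consideration, the formula is true with probability $F(\theta)$.

Different calls use independent randomness. Negation complements a bias, and conjunction multiplies biases. A random choice between coins gives a convex combination of their biases.

**Lemma 7**

1. *A coin of bias $F$ yields coins of biases $e^{-F}$ and $1/(1+F)$.*
2. *A fraction $x/y\in[0,1]$ with $y<H$ can be encoded in three coordinates of $\theta$, in constant time, so that there is a coin of bias $x/y$.*

*Proof* For the first part, output the conjunction of $K$ negated calls to the given coin, where the empty conjunction is true. The bias is $\mathbb E(1-F)^K$. This equals $e^{-F}$ when $K$ is Poisson with mean 1, and $1/(1+F)$ when $K=G-1$.

For the second part, scale $x$ and $y$ by a power of two so that $H/2\le y<H$. Most significant bits can be found in constant time [8]. Store $y$, the integer $x'=\min(x,y-x)<H/2$, and a flag indicating whether $x'=x$. For a uniform integer $U\in[0,H/2)$, the formula $[x'>U]\wedge[y\le Z_{H/2}]$ has bias

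$$\frac{x'}{H/2}\cdot\frac{H/2}{y}=\frac{x'}y .$$

A comparison on the flag selects between this formula and its negation. □

### 2.3 Evaluating Formulas in Parallel

We use the following theorem of Pătraşcu and Thorup [14]. On a WordRAM with $W$-bit words, a set of $W^{O(1)}$ words can be maintained deterministically in linear space, with insertion, rank and selection in $O(1)$ time. We simulate a word length $W=\Theta(L)$. The word constants needed for this structure and for finding most significant bits are computed once, in $O(L)$ time.

**Lemma 8** *Fix a constant $C_0$. A list of formulas of depth $O(1)$ with $M\le C_0L$ nodes in total can be processed in $O(M)$ time so that, given $\theta$, the first true formula is found in $O(1)$ time.*

*Proof* Rewrite all gates and constants using NOR gates, where a NOR without children is true. Size and depth grow by constant factors. Number the nodes in postorder, one tree after another. A set of nodes is now a short bit vector.

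For each coordinate $j$, insert the leaves $[\theta_j\ge z]$ into a structure of [14], ordered by $z$ with ties broken by node number. Use selection to list them in order, and store the bit vector of every prefix of this list. Given $\theta_j$, the true leaves form a prefix, which one rank query identifies. So the vector $V$ of all true comparison leaves is available in constant time.

For each depth $\delta$, store three more vectors: $E_\delta$ for the comparison leaves at that depth, $\Gamma_\delta$ for the gates at that depth, and $S_\delta$ for all deeper nodes. We claim that the vector $X_\delta$ of true nodes at depth $\delta$ satisfies

$$X_\delta=(V\wedge E_\delta)\ \vee\ \bigl(\Gamma_\delta\wedge\neg(X_{\delta+1}+S_\delta)\bigr),$$

where $+$ is integer addition and the other operations are bitwise.

Indeed, the proper descendants of a gate $u$ at depth $\delta$ occupy an interval of positions immediately below $u$. The vector $S_\delta$ is all ones on that interval, and both summands are zero at $u$. Hence a carry reaches $u$ exactly when some child of $u$ is true, and the carry stops there. This proves the claim.

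After $O(1)$ levels we have $X_0$. Its lowest set bit identifies the first true formula. □

## 3 Exact Binomial Sampling

In this section $1\le n\le N$, and $p\in(0,1)$ is a fraction with denominator less than $2^h$. We describe $B(n,p)$ by the ratios of consecutive probabilities and group these ratios into blocks. We then build a coin for each block and assemble the coins into a ticket.

### 3.1 Ratios and Blocks

Write $P(k)$ for the probability of $k$ under $B(n,p)$, and put

$$q=1-p,\qquad m=\lfloor(n+1)p\rfloor,\qquad v=(n+1)pq .$$

The two sides $\sigma=\pm1$ of the mode $m$ are described by the following quantities. We suppress $\sigma$ from the notation.

| $\sigma$ | $\varphi$ | $\gamma$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $+1$ | $m+1-(n+1)p$ | $q$ | $n-m$ | $m+1$ |
| $-1$ | $(n+1)p-m$ | $p$ | $m$ | $n-m+1$ |

On both sides, $\varphi\in[0,1]$ and $(1-\gamma)(\alpha+\varphi)=\gamma(\beta-\varphi)=v$. With $x_+=\max(x,0)$, define for $i\ge0$

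$$r_i=\frac{(1-\gamma)(\alpha-i)_+}{\gamma(\beta+i)}=\left(1-\frac{i+\varphi}{v+\gamma(i+\varphi)}\right)_+ .\tag{3}$$

The first expression is the usual ratio of consecutive binomial probabilities. Therefore

$$\prod_{i<k}r_i=\frac{P(m+\sigma k)}{P(m)}\qquad\text{for all }k\ge0.\tag{4}$$

Let $\ell\ge0$ be the least integer such that $v<16s^2$, where $s=2^\ell$. Then $\ell\le L$. If $\ell\ge1$, then $\mu=4s^2/v$ lies in $(1/4,1]$. If $\ell=0$, set $\mu=1$.

We partition the nonnegative integers into consecutive blocks $I_t=[k_t,k_t+d_t)$, for $t\ge0$. The blocks shrink as $1-r_i$ grows, which will let us test each of them in light time.

Put $T_a=(4^a+2)/3$. The *stage* of $t\ge1$ is the integer $a\ge0$ with $T_a\le t<T_{a+1}$. The stage of $t=0$ is 0. Put $e_0=0$, and put $e_t=4^a+t-T_a\in[4^a,2\cdot4^a)$ for $t\ge1$. Neither the stage nor $e_t$ depends on the query.

- If $a<\ell$, block $t$ is *wide*, with $d_t=s/2^a$ and $k_t=e_td_t$.
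- If $a\ge\ell$, block $t$ is *narrow*, with $d_t=1$ and $k_t=t+s^2-T_\ell$.

When $\ell\ge1$, block 0 is $[0,s)$, and the $4^a$ blocks $t\ge1$ of stage $a<\ell$ tile $[2^as,2^{a+1}s)$. The narrow blocks then begin at $s^2$. When $\ell=0$, we have $I_t=\{t\}$ for all $t$. In all cases,

$$k_t\ge t\qquad\text{and}\qquad d_t/s=2^{-\min(a,\ell)}.\tag{5}$$

Let $i_0=s^2-T_\ell+1=(2s^2+1)/3$. Since $i_0>v/24$, Eq. (3) gives $r_{i_0}\le24/25<1-\kappa$.

The vector $\theta$ consists of $\ell$ and, for each side, the integers

$$\alpha'=\max(1,\alpha-i_0),\qquad\beta'=\beta+i_0,$$

and the following fractions in $[0,1]$, encoded as in Lemma 7:

$$\varphi,\qquad\gamma,\qquad(4\mu-1)/3,\qquad r_0,\qquad r_{i_0}/(1-\kappa).$$

All numerators and denominators are short, and $\theta$ is computed from $(n,p)$ in constant time. We fix $H=2^{O(L)}$ so that, for every query, it exceeds all these integers, numerators and denominators, as well as $\beta'+N$.

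### 3.2 Coins for a Block

Let $\xi$ be a string of $L$ bits. Write $i_t(\xi)$ for $k_t$ plus the integer formed by the first $\log d_t$ bits of $\xi$. If $\xi$ is uniform, then $i_t(\xi)$ is uniform in $I_t$ for every query.

**Lemma 9** *Given a side $\sigma$, an index $t\le N$ and an $L$-bit string $\zeta$, there are coins with the following biases for all queries:*

1. *a "full" coin, of bias $\prod_{i\in I_0}r_i$ if $t=0$, and of bias $e^{\kappa}\prod_{i\in I_t}r_i$ if $t\ge1$;*
2. *a "partial" coin, of bias $\prod_{k_t\le i<i_t(\zeta)}r_i$.*

The factor $e^\kappa$ will cancel the decay of the proposal distribution.

*Proof* Let $a$ be the stage of $t$. For the full coin we generate two formulas, one correct when the block is wide and one correct when it is narrow. The comparison $[\ell>a]$ selects between them.

*The full coin for a narrow block.* If $t=0$, use the coin of bias $r_0$. Otherwise put $u=t-1$, so that $I_t=\{i_0+u\}$. By (3),

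$$e^\kappa r_{i_0+u}=(1-\kappa)e^\kappa\cdot\frac{r_{i_0}}{1-\kappa}\cdot\Bigl(1-\frac u{\alpha'}\Bigr)_+\cdot\Bigl(1-\frac u{\beta'+u}\Bigr).$$

If $\alpha\le i_0$, both sides vanish. Sect. 2.1 and Lemma 7 supply coins for the first two factors. By (2), the last two are the biases of $[\alpha'>Z_u]$ and $[\beta'>Z_u-u]$, with independent copies of $Z_u$.

*The full coin for a wide block.* Write $d=d_t=2^{\ell-a}$. For $i\in I_t$, define

$$\eta_i=\frac{i-k_t+\varphi}{d},\qquad y_i=\frac{e_t+\eta_i}{2\cdot4^a},\qquad f_i=\frac{y_i\mu}{1+\gamma y_i\mu/(2d)}.$$

These numbers lie in $[0,1]$. Since $s^2=4^ad^2$, we have $(i+\varphi)/v=y_i\mu/(2d)$. So (3) becomes

$$r_i=1-\frac{f_i}{2d}.\tag{6}$$

Fix a string $\xi$ and let $i=i_t(\xi)$. The following coins are given $\xi$, but know neither $i$ nor $d$.

- *Bias $1/d$.* Draw $G$ and output $[\ell<a+G]$.
- *Bias $\eta_i$.* Draw $G$. Output a formula that equals the bit $\xi_G$ if $\ell\ge a+G$, and otherwise equals a call to the coin of bias $\varphi$. Take $\xi_G=0$ for $G>L$. The bias is $\sum_{g\le\ell-a}2^{-g}\xi_g+\varphi/d=\eta_i$.
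- *Bias $y_i$.* Draw a uniform integer $U\in[0,2\cdot4^a)$. Output true if $U<e_t$, call the coin of bias $\eta_i$ if $U=e_t$, and output false otherwise.
- *Bias $\mu$.* With probability $1/4$, output true. Otherwise call the coin of bias $(4\mu-1)/3$.
- *Bias $f_i$.* Take the conjunction of coins of biases $y_i$, $\mu$ and $1/(1+F)$. Here $F=\gamma\cdot y_i\cdot\mu\cdot\frac12\cdot\frac1d$ is itself obtained by conjunction, and Lemma 7 gives the reciprocal.

Now define a *veto coin*. It draws a uniform string $\xi$ and an integer $\nu\ge1$ distributed as $G$. It outputs the conjunction of a trial of probability $1/\nu$, of $\nu-1$ coins of bias $1/d$, and of $\nu$ coins of bias $f_{i_t(\xi)}$. These calls are independent given $\xi$ and $\nu$, and the depth remains $O(1)$. By (6), the bias is

$$\psi=\frac1d\sum_{i\in I_t}\sum_{\nu\ge1}\frac{2^{-\nu}f_i^\nu}{\nu\,d^{\nu-1}}=\sum_{i\in I_t}\sum_{\nu\ge1}\frac1\nu\Bigl(\frac{f_i}{2d}\Bigr)^\nu=-\sum_{i\in I_t}\ln r_i.\tag{7}$$

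Lemma 7 gives a coin of bias $e^{-\psi}$, which settles the case $t=0$.

For $t\ge1$, consider the event that $\nu=1$ and that the three factors of the single call to the coin of bias $f_i$ behave as follows:

- The coin of bias $y_i$ draws $U<4^a$.
- The coin of bias $\mu$ takes its first branch.
- The coin of bias $1/(1+F)$ draws $K=0$.

This event has probability exactly $\frac12\cdot\frac12\cdot\frac14\cdot\frac12=\kappa$, and it can be recognized without knowing $\theta$. Since $e_t\ge4^a$, the veto formula is identically true on this event. Modify the veto coin to output false on this event. Its bias becomes $\psi-\kappa$, and Lemma 7 gives a coin of bias $e^{\kappa-\psi}$, as required.

*The partial coin.* Take the unmodified veto coin and conjoin it with the condition $i_t(\xi)<i_t(\zeta)$. This condition is a single leaf. It is false if $\xi\ge\zeta$ lexicographically. Otherwise it is $[\ell\ge a+g]$, where $g\ge1$ is the first position at which the strings differ.

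For a wide block, this restricts the sums in (7) to $i<i_t(\zeta)$. For a narrow block, the leaf is false and the bias is 0. In both cases, the construction $F\mapsto e^{-F}$ of Lemma 7 gives the required product. □

### 3.3 Tickets

A *proposal* is a tuple $(\sigma,J,\zeta,\Phi)$. Its first three entries are independent: $\sigma$ is a uniform side, $\zeta$ is a uniform $L$-bit string, and

$$\Pr[J=j]=(1-e^{-\kappa})e^{-\kappa j}\qquad(j\ge0).$$

We generate $J$ by repeated trials of probability $e^{-\kappa}$. For a given query, the *value* of the proposal is $m+\sigma\,i_J(\zeta)$.

If $J>N$, the formula $\Phi$ is false. Otherwise let $a$ be the stage of $J$, and let $\Phi$ be the conjunction of the following:

1. The full coins of blocks $0,\dots,J-1$ if $J\ge1$, or a trial of probability $e^{-\kappa}$ if $J=0$.
2. The partial coin of block $J$ and string $\zeta$.
3. A coin that draws $G$, outputs true if $G>a$, and otherwise outputs $[\ell<G]$. By (5), its bias is $d_J/s$.
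4. If $\sigma=-1$ and $J=0$, the condition $i_0(\zeta)\ne0$, where $i_0(\cdot)$ is the map $i_t(\cdot)$ for $t=0$. This is the comparison $[\ell\ge g]$ for the position $g$ of the first 1 in $\zeta$, or false if there is no 1.

The last item prevents the mode from being counted on both sides.

Call a proposal *sure* if $\sigma=+1$, $J=0$, the trial in item 1 succeeds, and the Poisson variate used by the partial coin is zero. The formula of a sure proposal is true for every query. A proposal is sure with the constant probability $\frac12(1-e^{-\kappa})e^{-\kappa-1}$.

A *ticket* is a list of independent proposals that ends with the first sure one. Its *answer* to a query is the value of the first proposal whose formula is true.

**Lemma 10** *A ticket can be generated in light time from $N$ alone, and its formulas have depth $O(1)$. For each fixed query of this section, its answer has distribution exactly $B(n,p)$.*

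*Proof* The variable $J$ is light, and a proposal calls $O(J+1)$ coins under a single AND gate. The number of proposals is geometric with a constant parameter. Lemma 6 gives the time bound.

Fix a query, a side $\sigma$, and an offset $k\in I_j$ with $(\sigma,k)\ne(-1,0)$. Suppose first that $j\le N$. By Lemma 9, item 1 has bias $e^{\kappa(j-1)}\prod_{i<k_j}r_i$, and this also holds for $j=0$. So the probability that a proposal has this side and offset and a true formula is

$$\frac12\cdot(1-e^{-\kappa})e^{-\kappa j}\cdot\frac1{d_j}\cdot e^{\kappa(j-1)}\prod_{i<k}r_i\cdot\frac{d_j}s=\frac{(1-e^{-\kappa})e^{-\kappa}}{2sP(m)}\,P(m+\sigma k),$$

where we used (4). If $j>N$, then $k>n$ by (5), so the probability and the right-hand side are both zero. The pair $(-1,0)$ is never accepted.

Thus a proposal is accepted with value $b$ with probability proportional to $P(b)$, for every integer $b$. In an infinite sequence of independent proposals, the first accepted value therefore has distribution $B(n,p)$. The first acceptance occurs no later than the first sure proposal, so the ticket contains it. □

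## 4 Logarithmic Preprocessing

The total number $M$ of nodes in a ticket is light. Choose $C_0$ so that $\Pr[M>C_0L]\le N^{-c-3}$. To *prepare* a ticket, generate it and, if $M\le C_0L$, apply Lemma 8. The preparation times $\tau_1,\tau_2,\dots$ of successive tickets are independent, identically distributed and light.

A prepared ticket with $M\le C_0L$ yields its answer in $O(1)$ time, because the value of a proposal with $J\le N$ takes $O(1)$ time to compute. A larger ticket is evaluated directly in $O(M)$ time. The expected evaluation time is $O(1)$.

We keep prepared tickets in a first-in first-out queue of capacity $R$, which the preprocessing fills. Each query begins with a *production phase*. This phase resumes the preparation of tickets for $\Delta$ steps, stopping early only if the queue is full. If the queue is then empty, the query *waits* until the current ticket is finished. Finally, the query removes the oldest ticket.

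**Lemma 11** *Suppose that the preparation times are independent and identically distributed, and that $\Pr[\tau_1+\dots+\tau_j>\Delta j]\le\epsilon_j$ for all $j$. Then each query waits with probability at most $\sum_{j\ge R}\epsilon_j$, and its expected wait is at most $\mathbb E\tau_1$.*

*Proof* Query $i$ uses ticket $i$. All earlier tickets are already finished, so its wait is at most $\tau_i$.

Suppose that query $i$ waits. Let $u<i$ be the last production phase that ended with a full queue, counting the preprocessing as phase 0. At that moment all tickets up to $u+R-1$ were finished, so $i-u\ge R$. Each of the phases $u+1,\dots,i$ ran for the full $\Delta$ steps. All these steps were spent on tickets among $u+1,\dots,i$, yet ticket $i$ is unfinished. Hence $\tau_{u+1}+\dots+\tau_i>\Delta(i-u)$. A union bound over $u$ completes the proof. □

*Proof of Theorem 1* Take $\Delta$ from Lemma 6, applied to the $\tau_i$, and let $R=\lceil(c+3)L\rceil$. By (1), computing the word constants and filling the queue takes $O(L)$ time with probability $1-e^{-R}\ge1-N^{-c-3}$. It also takes $O(L)$ expected time.

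Given a query, apply Lemma 5 with fresh randomness, obtain the next ticket, and evaluate it on the reduced query $(n',p')$. If $n'=0$ or $p'\in\{0,1\}$, the reduced query has a deterministic answer and the ticket is discarded.

Tickets are used in the order of their generation, regardless of their sizes or preparation times. The first $i$ queries and the first $i-1$ answers are therefore independent of ticket $i$. Exactness follows from Lemmas 5 and 10.

A query takes constant time unless the reduction takes its slow branch, the query waits, or its ticket has $M>C_0L$. By Lemma 11 with $\epsilon_j=e^{-j}$, the total probability of these events is at most

$$N^{-c-3}+2e^{-R}+N^{-c-3}\le N^{-c}.$$

Each of the three contributes $O(1)$ to the expected time. □

*Proof of Corollary 4* Take $N=\max(n,2)$. Read the first $h$ bits of $p$ one at a time, run the preprocessing, and answer one query. Lemma 5 needs only bit access to the rest of $p$. □

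*Proof of Theorem 2* We may assume that $N$ exceeds a suitable constant, by increasing it if necessary. Lemma 5 is no longer needed, since $N^c<2^h$. Put $\Lambda=\lceil L^{k+1}\rceil$, and call a ticket *large* if $C_0L<M\le\Lambda$.

The first true formula of a ticket depends only on the rank of each coordinate of $\theta$ among the thresholds with which it is compared. For a large ticket, store these thresholds in the structures of [14]. Also tabulate the first true formula, if any, for each of the $(M+1)^{O(1)}$ vectors of ranks. This takes at most $D$ extra steps, for some integer $D=L^{O(1)}$. Every ticket with $M\le\Lambda$ can now be evaluated in constant time.

Tickets are large independently, each with probability at most $1/N$. The extra work on $j$ tickets exceeds $j$ only if more than $j/D$ of them are large. By the exponential Markov inequality, this has probability at most

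$$e^{-j/D}\bigl(1+(e-1)/N\bigr)^j\le e^{-j/(2D)}.$$

Apply Lemma 11 with $\Delta+1$ in place of $\Delta$, with $\epsilon_j=e^{-j}+e^{-j/(2D)}$, and with $R=2D\Lambda$. The preprocessing takes $O(R)$ time with probability $1-\epsilon_R$. A query waits with probability $O(De^{-\Lambda})$, and its ticket has $M>\Lambda$ with probability $e^{-\Omega(\Lambda)}$. For large $N$, these failure probabilities sum to at most $\exp(-L^k)$. □

## 5 Lower Bounds

*Proof of Theorem 3* In both parts, we run the sampler on several inputs with the same random bits, including those used in the preprocessing.

For the first part, let $p=1/2=(0.100\cdots)_2$, and let $p_j=p+2^{-j}$ for $2\le j\le\frac12\log n-1$. The means of $B(n,p)$ and $B(n,p_j)$ differ by at least $2\sqrt n$, and both variances are at most $n/4$. By Chebyshev's inequality, the event $b\ge n/2+\sqrt n$ has probability at most $1/4$ under $p$ and at least $3/4$ under $p_j$.

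The two runs agree unless the run on $p$ probes bit $j$. That probe is therefore made with probability at least $1/2$. Summing over $j$ gives the bound.

For the second part, consider the inputs

$$p_x=\sum_{j=0}^tx_j2^{-jw-1},\qquad x\in\{0,1\}^{t+1}.$$

A probe reveals at most one $x_j$. Let $b_x$ be the output on $p_x$, and put $F_x=\binom{b_x}{t+1}/\binom n{t+1}\in[0,1]$. Exactness gives $\mathbb EF_x=p_x^{t+1}$. Define

$$A=\sum_x(-1)^{t+1-|x|}F_x,$$

where $|x|$ is the number of ones in $x$. The alternating sum annihilates every monomial that omits some $x_j$. Hence

$$\mathbb EA=(t+1)!\prod_{j=0}^t2^{-jw-1}.$$

Now fix the random bits. If all $2^{t+1}$ runs make at most $t$ probes, then $x\mapsto F_x$ is computed by a decision tree of depth $t$. It is then a polynomial of degree at most $t$, so $A=0$. In any case $|A|\le2^t$. So with probability at least $2^{-t}\,\mathbb EA$, some run makes more than $t$ probes. By averaging, for some fixed $x$ the run on $p_x$ does so with probability at least

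$$2^{-2t-1}\,\mathbb EA\ \ge\ 2^{-wt(t+1)/2-3t-2}.$$

□
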